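# MINIMAX RATES FOR MEASURED INTERVENTION LAWS IN A CANONICAL LATENT CAUSAL MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal effects are reported in measured units, but latent-variable methods estimate them on a Gaussian scale. We consider a linear Gaussian latent DAG with invariant monotone or ordinal measurements and distinct noise-variance profiles across environments. Its parameters are estimable at the root-$n$ rate, and the measured law of the untargeted variables under a hard intervention is point identified. We determine how fast this law can be estimated in Kolmogorov distance. For every fixed latent model with $n$ samples per environment, we find the minimax rate over unknown increasing measurement maps, up to constants. It is $n^{-\min(\gamma,1/2)+o(1)}$, where $\gamma$ compares the largest observed latent variances with the post-intervention variances. The lower bound holds even when the latent model is known. The exponent can be arbitrarily small on exactly those graphs that confound the targets with a continuous outcome. For entire maps with slopes bounded above and below, we find a transition at growth order two and compute the exact exponent there. We also construct uniformly well-conditioned DAGs on which, for unrestricted maps, constant accuracy requires a sample size doubly exponential in the number of variables.

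## 1 INTRODUCTION

Unknown monotone distortions seem to cost little in Gaussian copula models: rank statistics estimate latent correlations at the rate available from the latent variables themselves (Liu et al., 2012; Fan et al., 2017). Anonymous (2026) extends this picture to causal models observed in several environments. That paper identifies a canonical latent structural model from mixed measurements, and its Theorem 4 estimates the coefficients at the root-$n$ rate. Its Theorem 3 identifies the measured post-intervention law of all untargeted coordinates.

It is natural to expect these results to combine into a root-$n$ guarantee for the measured law. We show that they do not in general, and we determine the best guarantee that is possible.

The obstruction comes from regulation. If a treatment compensates for a disturbance, the outcome varies little in every observed environment. Fixing the treatment removes the compensation and sends the outcome to latent values that were rarely visited. The linear model predicts those values accurately, but the data say little about what the instrument would read there.

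Smoothness of the instrument might seem to solve this problem, since an analytic map is determined by its values on any interval. Yet even entire maps can leave the exponent unchanged. Improvement begins at the regularity of a Gaussian convolution, and that regularity still does not restore the root-$n$ rate.

**Contributions.** **(1)** For each fixed latent model and equal sample sizes, we obtain the minimax rate up to constants, including the boundary cases. For unequal sizes, with the reference and target environments holding fixed shares of the data, one formula gives the rate within a factor $\sqrt{\log\log N}$, where $N$ is the total sample size. **(2)** For equal sample sizes, we compute the minimax exponent over classes of entire bi-Lipschitz maps of every growth order. **(3)** We characterize the graphs on which slow rates occur. **(4)** We bound the exponent in terms of conditioning and the number of targets. A nearly matching example gives a doubly exponential sample requirement.

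## 2 RELATED WORK

**Latent Gaussian causal models.** The model, its identification and its intervention semantics are due to Anonymous (2026), who gives no rate for the measured law. Nandy et al. (2017) estimate joint intervention effects, with an extension to nonparanormal data. Mahdi Mahmoudi & Wit (2018) derive and approximate nonparanormal causal effects on the observed scale. Recent lower bounds address the separation of Gaussian sources from undistorted mixtures (Bi et al., 2026) and confidence intervals under graph uncertainty (Zhao, 2026). Our lower bounds persist when the graph and all latent parameters are supplied. We know of no earlier minimax rate for the measured intervention law.

**Thin tails and distribution shift.** Khan & Tamer (2010) show that identification through thin tails can force slow rates. The threshold $1/2$ is familiar for plug-in estimators from weighted empirical processes (Shorack & Wellner, 1986) and distortion risk measures (Jones & Zitikis, 2003). In regression, Ma et al. (2023) treat covariate shift with bounded or square-integrable likelihood ratios, and Schmidt-Hieber & Zamolodtchikov (2024) combine samples according to their local coverage. Our estimator uses a similar local choice. In our slow regime, the likelihood ratio of the outcome marginals is not square integrable.

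**Analytic extrapolation.** Batenkov et al. (2019) study stable extrapolation of entire functions seen through a window that decays faster than the functions grow. In our critical case, growth and decay have the same order. We use the Hermite expansion of the Gaussian kernel (Zhu et al., 1998), a standard interpolation argument from inverse problems, and Hermite perturbations of the kind Kim (2014) uses for normal mixtures. These tools are known. The exponent in Theorem 5 is, to our knowledge, new.

## 3 PROBLEM SETUP AND MEASURED TARGET

**Latent model and measurements.** We use the model of Anonymous (2026) in canonical units. In environment $e\in\{0,\dots,m\}$, with $m\ge1$,
$$Z=B^\circ Z+\epsilon,\qquad \epsilon\sim\mathcal N(0,D_e),\qquad D_e=\operatorname{diag}(d_{e1},\dots,d_{ep})\succ0 .$$
The matrix $B^\circ$ is acyclic and does not depend on $e$. Write $\Omega_e$ for the covariance of $Z$ and $\alpha_{ej}^2=\Omega_{e,jj}$. Canonical units mean that $\alpha_{0j}=1$. Throughout we assume **H2**: the profiles $(d_{ej}/d_{0j})_{e\ge1}$ are distinct for distinct $j$.

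A continuous coordinate is recorded as $X_j=g_j(Z_j)$, where $g_j$ is strictly increasing and may jump. An ordinal coordinate records the position of $Z_j$ among finitely many thresholds, at least one of which is nonzero. Maps and thresholds are the same in all environments and under intervention.

**Intervention target.** Fix an intervention $do(Z_{\mathcal S}=a)$ in an observed environment $e_\star$. Let $\mathcal R$ be the complement of $\mathcal S$, and let $\mathcal J\neq\varnothing$ be the set of continuous coordinates in $\mathcal R$. After the intervention, $Z_{\mathcal R}\sim\mathcal N(\mu,\Gamma)$, where
$$\mu=(I-B^\circ_{\mathcal{RR}})^{-1}B^\circ_{\mathcal{RS}}a,\qquad \Gamma=(I-B^\circ_{\mathcal{RR}})^{-1}D_{e_\star,\mathcal{RR}}(I-B^\circ_{\mathcal{RR}})^{-\top}. \tag{1}$$
Let $\Psi$ be this Gaussian CDF and put $\sigma_j^2=\Gamma_{jj}$. With $F_{0j}$ the reference CDF of $X_j$, set $h_j=\Phi^{-1}\circ F_{0j}$. The target is
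$$F(x)=P_{do}(X_{\mathcal R}\le x)=\Psi\big((h_j(x_j))_{j\in\mathcal R}\big),$$
and the loss is $\|\widehat F-F\|_\infty$.

**Sampling and rates.** We observe independent samples of sizes $n_e$, with total $N$. Limits are taken as $\min_e n_e\to\infty$, with $n_0/N$ and $n_{e_\star}/N$ bounded away from zero. The design is *balanced* if all $n_e=n$. The latent model and thresholds are fixed, and constants may depend on them.

Let the maps $g_j$, $j\in\mathcal J$, range over a given class, and let $r$ be a function of the sample sizes.

- The rate $r$ is *attainable* if an estimator that does not know the latent model, thresholds or maps has loss $O_p(r)$ uniformly over the class.
- It is a *lower bound* if, for some $c>0$ and all large samples, every estimator has loss at least $cr$ with probability at least $1/4$ for some maps in the class. This estimator may know everything except those maps.
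- It is the *minimax rate* if both hold.

## 4 POPULATION COVERAGE

For $j\in\mathcal J$, define the *coverage ratio*
$$\gamma_j=\frac{v_j}{\sigma_j^2},\qquad v_j=\max_e\alpha_{ej}^2,\qquad\text{and put}\quad \gamma=\min_{j\in\mathcal J}\gamma_j .$$
These ratios do not depend on the latent units. Section 5 shows that the minimax exponent in a balanced design is $\min(\gamma,1/2)$. We first ask how small $\gamma$ can be.

### 4.1 Poor coverage requires confounding

Call $k\notin\mathcal S$ a *confounder of $(\mathcal S,j)$* if one directed path from $k$ to $j$ avoids $\mathcal S$ and another meets $\mathcal S$. The sign of a path is the sign of the product of its coefficients.

**Proposition 1 (Graphical dichotomy).** *Fix a DAG, a target set $\mathcal S$ and $j\in\mathcal J$.*

1. *If $(\mathcal S,j)$ has no confounder, then $\gamma_j\ge1$ for all parameters. The same bound holds whenever, for each confounder, all its paths to $j$ have one sign.*
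2. *If $(\mathcal S,j)$ has a confounder, then for every $c>0$ a nonempty open set of parameters on this DAG satisfies H2 and $\gamma_j<c$.*

### 4.2 Conditioning and the number of targets

**Proposition 2 (Coverage under bounded conditioning).** *Suppose that, in some choice of coordinate units, the latent covariance in environment $e_\star$ has condition number at most $\kappa$. Then*
$$\gamma\ge\frac1{1+\kappa^{|\mathcal S|}} .$$

Section 6.1 shows that exponential dependence on $|\mathcal S|$ is necessary. Appendix B proves both propositions.

## 5 ESTIMATION AND MINIMAX GUARANTEES

### 5.1 Unrestricted increasing measurements

Write $\bar\Phi=1-\Phi$. For $j\in\mathcal J$ and $z\ge0$, define
$$T_j(z)=\bar\Phi\Big(\frac{z-|\mu_j|}{\sigma_j}\Big),\qquad \Lambda_j(z)=\sum_e n_e\bar\Phi\Big(\frac z{\alpha_{ej}}\Big).$$
The first quantity is the heavier post-intervention tail. The second is the expected number of observations that reach that tail. Set
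$$\rho_j(z)=\frac{T_j(z)}{\sqrt{1+\Lambda_j(z)}},\qquad \varepsilon_j=\sup_{z\ge0}\rho_j(z),\qquad \varepsilon=\max_{j\in\mathcal J}\varepsilon_j. \tag{2}$$

Our estimator starts from the rank-based estimates $\widehat\alpha_{ej}$ and $\widehat\Psi$ of Appendix D.1. Let $\widehat F_{ej}$ be the empirical CDF of $X_j$ in environment $e$. For each $j\in\mathcal J$ and each $x$, choose an environment $e$ that maximizes $n_e\min\{\widehat F_{ej}(x),1-\widehat F_{ej}(x)\}$, and put
$$\widehat h_j(x)=\widehat\alpha_{ej}\,\Phi^{-1}\big(\widehat F_{ej}(x)\big)\in[-\infty,\infty].$$
For ordinal coordinates use $\widehat h_j=\Phi^{-1}\circ\widehat F_{0j}$. The estimator is
$$\widehat F(x)=\widehat\Psi\big((\widehat h_j(x_j))_{j\in\mathcal R}\big). \tag{3}$$

**Theorem 3 (General designs).** *Over all strictly increasing maps, the following hold.*

1. *The rate $\varepsilon$ is a lower bound. This requires no condition on the sizes $n_e\ge0$.*
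2. *Estimator (3) attains $\varepsilon$ if $\sigma_j^2\ne2\alpha_{ej}^2$ for all $j\in\mathcal J$ and all $e$. It always attains $\varepsilon\sqrt{\log\log N}$.*
3. *Over strictly increasing maps with values in $[0,1]$, the rate $\varepsilon_j$ is also a lower bound for estimating the mean response $E_{do}X_j$ in absolute error.*

In balanced designs the remaining factor can be settled.

**Theorem 4 (Exact balanced rate).** *In a balanced design, the minimax rate over all strictly increasing maps is $\max_{j\in\mathcal J}r_{n,j}$, where*
$$r_{n,j}=\begin{cases}
n^{-1/2}, & \gamma_j>\frac12,\ \text{ or }\ \gamma_j=\frac12,\ \mu_j=0,\\[3pt]
n^{-1/2}(\log n)^{-1/4}(\log\log n)^{1/2}\exp\!\big(\tfrac{|\mu_j|}{\sigma_j}\sqrt{\log n}\big), & \gamma_j=\frac12,\ \mu_j\ne0,\\[3pt]
n^{-\gamma_j}(\log n)^{(\gamma_j-1)/2}\exp\!\big(\tfrac{|\mu_j|}{\sigma_j}\sqrt{2\gamma_j\log n}\big), & \gamma_j<\frac12.
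\end{cases}$$

Combining this with Proposition 1, a DAG permits root-$n$ estimation at all its H2 parameters if and only if no pair $(\mathcal S,j)$ with $j\in\mathcal J$ has a confounder. On every other DAG, no positive exponent holds for all parameters. Appendices C and D prove Theorems 3 and 4.

### 5.2 Entire measurements: a transition at order two

For $\nu,\tau>0$, let $\mathcal A(\nu,\tau)$ consist of the entire functions $g$ that are real on $\mathbb R$ and satisfy
$$|g'(x+iy)-1|\le\tfrac12\exp\big(\tfrac12|y/\tau|^\nu\big)\qquad(x,y\in\mathbb R).$$
On the real line these maps have slopes in $[\frac12,\frac32]$. The class $\mathcal A(2,\tau)$ contains the convolution of any map having such slopes with the $\mathcal N(0,\tau^2)$ density. Define
$$\beta(\gamma,t)=\frac12\left\{1-\frac{\operatorname{artanh}\big((1-2\gamma)_+\,t\big)}{\operatorname{artanh}t}\right\},\qquad 0<t<1. \tag{4}$$

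**Theorem 5 (Exact exponent for entire maps).** *Consider a balanced design with $g_j\in\mathcal A(\nu,\tau)$ for $j\in\mathcal J$, where $\nu$ and $\tau$ are known. Put*
$$\beta_j=\begin{cases}\min(\gamma_j,\frac12),&\nu>2,\\[2pt] \beta\big(\gamma_j,\ \tau/\sqrt{\tau^2+2v_j}\,\big),&\nu=2,\\[2pt] \frac12,&\nu<2,\end{cases}\qquad\quad \beta_*=\min_{j\in\mathcal J}\beta_j .$$
*For every $\eta>0$, the rate $n^{-\beta_*+\eta}$ is attainable and $n^{-\beta_*-\eta}$ is a lower bound.*

For $\gamma<1/2$, strict convexity of $\operatorname{artanh}$ on $(0,1)$ and the mean value theorem give
$$\gamma<\beta(\gamma,t)<\tfrac12,\qquad \beta(\gamma,t)\le\frac{\gamma}{1-t^2}.$$
Thus regularity of order above two leaves a slow exponent unchanged. Gaussian smoothing improves it, but no finite bandwidth raises it to $1/2$. Appendix E gives the proof.

## 6 EXAMPLES

### 6.1 A doubly exponential sample requirement

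Let $b\ge1$ and $p=2s+1$, with $s\ge1$. In the reference environment, take independent standard normal noises and set
$$V_1=b\xi_1,\qquad U_i=V_i+\xi_i',\qquad V_{i+1}=b(V_i-U_i)+b\xi_{i+1}\quad(1\le i\le s). \tag{5}$$
Each control $U_i$ cancels the current state $V_i$. The other environments multiply the noise variances by factors in $[\frac12,1]$ that satisfy H2. All coordinates are continuous. The intervention fixes $U_1,\dots,U_s$ in the reference environment.

**Proposition 6 (Regulated chain).** *In the units of (5), every environment has a covariance with condition number at most $162b^2$, and $\gamma\le2b^{-2s}$. If $N\le\exp(b^{2s}/16)$, every estimator has loss at least $0.15$ with probability at least $1/4$ for some strictly increasing maps, even if it knows the latent model.*

Proposition 2 is therefore sharp up to a constant in the base of the exponential. For $b=2$, the coefficients, degrees and condition numbers are bounded independently of $p$, yet more than $\exp(2^{p-5})$ samples are required. At $p=11$ this exceeds $10^{27}$.

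### 6.2 The effect of regularity

Take $s=1$, $b^2=7$ and $a=0$ in (5). This three-variable model has $\gamma=1/4$. Theorems 4 and 5 give the following exponents, with decimals rounded.

| Measurement class | Minimax exponent |
|---|---|
| All strictly increasing maps | $1/4$ |
| $\mathcal A(\nu,\tau)$, $\nu>2$ | $1/4$ |
| $\mathcal A(2,1)$ | $0.274$ |
| $\mathcal A(2,10)$ | $0.398$ |
| $\mathcal A(\nu,\tau)$, $\nu<2$ | $1/2$ |

### 6.3 Combining unequal environments

Keep this reference model and allow all increasing maps. Now let a single other environment multiply the noise variances of $(V_1,U_1,V_2)$ by $(2,3,5)$. For $V_2$ we have $\alpha_0^2=1$ and $\alpha_1^2=\sigma^2=4$.

Take $n_0=n$ and $n_1\asymp\sqrt n$. By Theorem 3(1), neither sample alone can beat $n^{-1/4+o(1)}$, even with the latent model known. Substituting $z^2=8u\log n$ in (2) shows that together they achieve the exponent
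$$\min_{u\ge0}\Big\{u+\tfrac12\max\big(0,\ 1-4u,\ \tfrac12-u\big)\Big\}=\tfrac13 .$$
A vanishing fraction of the data from a more variable environment thus gives a polynomial improvement over either sample.

## 7 DISCUSSION AND CONCLUSION

Heterogeneity has two roles in this model. Distinct variance profiles identify the latent causal structure. Large marginal variances calibrate the measurements over the range that an intervention will reach. The first does not imply the second, and Theorems 3–5 quantify the resulting loss. In particular, the root-$n$ guarantee of Anonymous (2026) extends to the measured law in a balanced design exactly when every $j\in\mathcal J$ falls in the first case of Theorem 4.

The rate theorems hold in probability for a fixed latent model, and their constants are not uniform in the dimension. Theorem 5 determines exponents only. For unbalanced designs with some $\sigma_j^2=2\alpha_{ej}^2$, a factor $\sqrt{\log\log N}$ separates our bounds. The preliminary estimator searches over orderings, and we make no claim of computational efficiency.

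## A ADDITIONAL NOTATION AND STANDARD FACTS

Constants $c,C>0$ may change between lines and never depend on the sample sizes or maps. When a coordinate $j$ is fixed, we drop its index. We write $Q$, $\bar Q$ and $q$ for the CDF, survival function and density of $\mathcal N(\mu_j,\sigma_j^2)$.

**Gaussian tails.** On any half-line $[-c,\infty)$, the hazard of a fixed normal law is of order $1+|z|$. Hence its density and survival function change by bounded factors within distance $1/(1+z)$ of any $z\ge0$.

**Empirical distributions.** Let $\mathbb U_n$ be the empirical CDF of $n$ independent uniforms. Daniels' theorem gives $P\{\sup_{u>0}\mathbb U_n(u)/u>K\}=1/K$ for $K>1$ (see Shorack & Wellner, 1986). The DKW inequality gives $P\{\sup_u|\mathbb U_n(u)-u|>x\}\le2e^{-2nx^2}$ (Massart, 1990). The quadratic Wasserstein distance between a fixed univariate normal law and its empirical measure satisfies $EW_2^2\le Cn^{-1}\log\log n$ for $n\ge3$ (Bobkov & Ledoux, 2019).

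**Testing.** Suppose two models have targets at distance at least $2d$, and their data laws have Kullback–Leibler divergence or total variation distance at most $1/2$. Then any estimator errs by at least $d$ with probability at least $1/4$ under one of them. For large $L$, the same conclusion holds for a null and $L$ alternatives whose targets are pairwise $2d$ apart, if each alternative has divergence at most $(\log L)/16$ from the null (Tsybakov, 2009, Theorems 2.2 and 2.5).

**Hermite functions.** The functions $\psi_k=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$ form an orthonormal basis of $L^2(\mathbb R)$ and satisfy $|\psi_k|\le1$. Both $\psi_k'$ and $x\psi_k$ have the form $\sqrt{k/2}\,\psi_{k-1}\mp\sqrt{(k+1)/2}\,\psi_{k+1}$. The generating function is $\sum_kH_k(x)w^k/k!=e^{2xw-w^2}$. Mehler's formula states that, for $\omega>0$,
$$\sum_ke^{-2\omega k}\psi_k(x)\psi_k(y)=C_\omega\exp\Big\{-\frac{(x+y)^2}4\tanh\omega-\frac{(x-y)^2}4\coth\omega\Big\}. \tag{6}$$

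## B COVERAGE PROOFS

### B.1 Proof of Proposition 1

Let $A_{jk}$ be the sum of the coefficient products over directed paths from $k$ to $j$, with $A_{jj}=1$. Let $A^{\mathcal S}_{jk}$ be the sum over those paths that avoid $\mathcal S$. Then
$$\alpha_{ej}^2=\sum_kA_{jk}^2d_{ek},\qquad \sigma_j^2=\sum_{k\notin\mathcal S}(A^{\mathcal S}_{jk})^2d_{e_\star k}.$$
If $k$ is not a confounder, then $A^{\mathcal S}_{jk}\in\{0,A_{jk}\}$. If its paths have one sign, then $|A^{\mathcal S}_{jk}|\le|A_{jk}|$. This proves part 1.

For part 2 we may use arbitrary units. Choose a confounder $k$ and its two paths. Give weight $t$ to one edge of the second path that enters $\mathcal S$, weight one to the other edges of the two paths, and weight zero to all remaining edges. Then $A^{\mathcal S}_{jk}\ge1$ does not depend on $t$, while $A_{jk}$ is affine in $t$ with positive slope. Choose $t$ so that $A_{jk}=0$.

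Multiplying all $d_{ek}$ by a large common factor now leaves $v_j$ unchanged and makes $\sigma_j^2$ arbitrarily large. The inequality $\gamma_j<c$ persists in a neighborhood. On a dense open subset of that neighborhood, H2 holds and all edge weights are nonzero. ∎

### B.2 Proof of Proposition 2

The case $\mathcal S=\varnothing$ is immediate, so let $s=|\mathcal S|\ge1$. Scale the covariance to have eigenvalues in $[1,\kappa]$. Let $L$ be its Cholesky factor in a topological order. Then $\|L\|\le\sqrt\kappa$ and $\|L^{-1}\|\le1$, so every diagonal entry of $L$ is at least one.

The triangular block $L_{\mathcal{SS}}$ has determinant at least one and singular values at most $\sqrt\kappa$. Therefore $\|L_{\mathcal{SS}}^{-1}\|\le\kappa^{(s-1)/2}$.

Write the post-intervention vector as $L\xi$. The untargeted equations say that $\xi_{\mathcal R}$ is standard normal, and the target values determine $\xi_{\mathcal S}$. Eliminating $\xi_{\mathcal S}$ gives
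$$\sigma_j=\|L_{j\mathcal R}-L_{j\mathcal S}L_{\mathcal{SS}}^{-1}L_{\mathcal{SR}}\|\le\|L_{j\mathcal R}\|+\kappa^{s/2}\|L_{j\mathcal S}\|\le\sqrt{1+\kappa^s}\,\|L_{j\cdot}\|.$$
In these units $\|L_{j\cdot}\|^2$ is the variance of coordinate $j$ in environment $e_\star$, which is at most $v_j$. ∎

### B.3 Proof of Proposition 6

Observationally, $V_{i+1}=b(\xi_{i+1}-\xi_i')$. The matrix sending the noises to the variables therefore has absolute row and column sums at most $2b+1\le3b$. Its inverse is given by
$$\xi_1=V_1/b,\qquad \xi_i'=U_i-V_i,\qquad \xi_{i+1}=V_{i+1}/b-V_i+U_i,$$
and has such sums at most $3$. The reference condition number is thus at most $81b^2$. The other environments at most double it.

The variable $V_{s+1}$ has observed variance at most $2b^2$ and post-intervention variance at least $b^{2s+2}$. Its coverage ratio is therefore $\gamma_j\le2b^{-2s}$.

Pass to canonical units for this coordinate, and assume $\mu\ge0$ by reflection. Compare the maps $z$ and $z+M\mathbf 1\{z>\sigma/2\}$. At $\sigma/2+M$, the first target CDF tends to one as $M\to\infty$. The second is at most $\Phi(1/2)<0.7$. So the targets are at least $0.3$ apart for large $M$.

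The two data sets coincide unless a latent observation exceeds $\sigma/2$. This has probability at most
$$N\bar\Phi\big(1/(2\sqrt{\gamma_j})\big)\le\tfrac12Ne^{-1/(8\gamma_j)}\le\tfrac12 .$$
The two-point testing bound finishes the proof. ∎

## C LOWER BOUNDS FOR UNRESTRICTED MEASUREMENTS

### C.1 Perturbing one measurement

**Lemma C.1.** *Let $f$ be continuously differentiable with $|f'|\le1/2$. Replacing $g_j=\mathrm{id}$ by $\mathrm{id}+f$ gives a full data law whose divergence from the original is at most*
$$C\sum_en_e\,E_e\{f(Z_j)^2+f'(Z_j)^2\}.$$
*The targets are at distance at least $\sup_z|Q(z+f(z))-Q(z)|$.*

*Proof.* Let $Z'$ be $Z$ with $f(Z_j)$ added to coordinate $j$. By change of variables, the divergence of the law of $Z'$ from that of $Z$ is
$$E_e\Big\{f(Z_j)(\Omega_e^{-1}Z)_j+\tfrac12(\Omega_e^{-1})_{jj}f(Z_j)^2-\log\big(1+f'(Z_j)\big)\Big\}.$$
Gaussian integration by parts turns the first term into $E_ef'(Z_j)$. Also $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Summing over observations and applying data processing proves the first claim. For the second, evaluate both marginal target CDFs at $z+f(z)$. ∎

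### C.2 Proof of Theorem 3, parts 1 and 3

Fix $j$, and assume $\mu\ge0$ by reflection, so that $T=\bar Q$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$, with $\chi(0)>0$ and $|\chi'|\le1/2$. For $z\ge0$ and $0<\delta\le1$, put
$$f(y)=\frac{\delta}{1+z}\,\chi\big((1+z)(y-z)\big).$$
Lemma C.1 and the Gaussian tail facts give
$$\mathrm{KL}\le C\delta^2\Lambda(z),\qquad Q(z+f(z))-Q(z)\ge\frac{c\,\delta\,q(z)}{1+z}\ge c\,\delta\,T(z). \tag{7}$$
Take $\delta=c_1/\sqrt{1+\Lambda(z)}$ with $c_1$ small, and choose $z$ to maximize $\rho$. The two-point bound proves part 1.

For part 3, compose both maps with
$$y\mapsto\tfrac12\Phi(y)+\tfrac12\mathbf 1\{y>z+f(z)\}.$$
The resulting maps are strictly increasing with values in $[0,1]$, and the divergence does not increase. Since $f\ge0$, the mean responses differ by at least half the gap in (7). ∎

### C.3 Lower bound in Theorem 4

In a balanced design $\Lambda(z)\asymp n\bar\Phi(z/\sqrt v)$. Define $z_n$ by $n\bar\Phi(z_n/\sqrt v)=1$. For $z\ge z_n$ we have $\rho(z)\asymp T(z)$, which decreases. For $0\le z\le z_n$, Gaussian tail estimates give
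$$\rho(z)\asymp n^{-1/2}(1+z)^{-1/2}\exp\Big\{\frac{(1-2\gamma_j)z^2}{4v}+\frac{|\mu|z}{\sigma^2}\Big\}. \tag{8}$$
The right side also bounds $\rho$ from above, up to a constant, for all $z\ge0$.

In the first case of the theorem, (8) gives $\varepsilon_j\asymp n^{-1/2}$. In the other two cases its right side is eventually increasing and unbounded in $z$, so $\varepsilon_j\asymp T(z_n)$. Using $e^{-z_n^2/(2v)}\asymp z_n/n$ and $z_n=\sqrt{2v\log n}+o(1)$, we obtain
$$\varepsilon_j\asymp n^{-\gamma_j}(\log n)^{(\gamma_j-1)/2}\exp\big(|\mu|\sigma^{-1}\sqrt{2\gamma_j\log n}\big).$$

It remains to gain the factor $\sqrt{\log\log n}$ when $\gamma_j=1/2$ and $\mu\ne0$. On $[z_n-2,z_n-1]$ we then have $\rho(z)\asymp\varepsilon_j$ by (8), and $\Lambda(z)\ge e^{cz_n}$. Center $L\asymp\sqrt{\log n}$ of the bumps from C.2 in this interval, with disjoint supports. Give the bump at $z$ the amplitude $\delta=c_1\sqrt{\log L/\Lambda(z)}$, which is at most one for large $n$.

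Each bump defines one alternative. By (7), its divergence from the null is at most $(\log L)/16$ for small $c_1$. Its marginal target CDF agrees with $Q$ outside its own support, and differs from $Q$ by at least $c\varepsilon_j\sqrt{\log L}$ somewhere inside. The targets are therefore pairwise separated by this amount, and the multiple-testing bound applies. ∎

## D UPPER BOUNDS FOR UNRESTRICTED MEASUREMENTS

### D.1 Estimating the latent model

The next lemma adapts the identification argument of Anonymous (2026). Refitting the coefficients in the reference environment prevents small environments from limiting the rate.

**Lemma D.1.** *There are estimates, whose joint law does not depend on the continuous maps, such that $\widehat\alpha_{ej}-\alpha_{ej}=O_p(n_e^{-1/2})$ and $\|\widehat\Psi-\Psi\|_\infty=O_p(N^{-1/2})$.*

*Proof.* Dichotomize each continuous coordinate at its reference order statistic of rank $\lceil3n_0/4\rceil$. On the latent scale this cut is $\Phi^{-1}(3/4)+O_p(n_0^{-1/2})$. Dichotomize each ordinal coordinate at the internal cut whose reference proportion is farthest from $1/2$. With probability tending to one, this is one of its finitely many nonzero thresholds. The resulting binary data do not depend on the maps.

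Bivariate empirical CDFs converge uniformly at the root-$n$ rate, and $n_0\ge cn_e$. So each $2\times2$ table in environment $e$ is within $O_p(n_e^{-1/2})$ of the population table at the corresponding nonzero cuts. If $\pi_{ej}$ is the probability below the cut, then $\alpha_{ej}=\Phi^{-1}(\pi_{0j})/\Phi^{-1}(\pi_{ej})$.

Each correlation is also a locally smooth function of its table. Indeed, the derivative of a bivariate normal CDF in the correlation is the positive bivariate density (Plackett, 1954). Substitution gives the claim for $\widehat\alpha_{ej}$, and also $\widehat\Omega_e-\Omega_e=O_p(n_e^{-1/2})$. Use arbitrary fixed values on the vanishing event where a formula is undefined.

For an ordering $o$, let $B_o(\Omega)$ contain the coefficients from regressing each variable on its predecessors. A topological ordering has $B_o(\Omega_e)=B^\circ$ for all $e$.

Conversely, suppose $B_o(\Omega_e)=B'$ for all $e$, and put $W=(I-B')(I-B^\circ)^{-1}$. Every $WD_eW^\top$ is diagonal, and hence so is every $WD_eD_0^{-1}W^{-1}$. By H2, each row of $W$ has a single nonzero entry. Thus $I-B'$ arises from $I-B^\circ$ by permuting and scaling rows. Its diagonal is nonzero, so a nontrivial permutation would produce a directed cycle in $B^\circ$. The unit diagonals then force $B'=B^\circ$.

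Choose $\widehat o$ to minimize $\max_e\|B_o(\widehat\Omega_e)-B_o(\widehat\Omega_0)\|$. There are finitely many orderings, so $B_{\widehat o}(\Omega_0)=B^\circ$ with probability tending to one. Set
$$\widehat B=B_{\widehat o}(\widehat\Omega_0),\qquad \widehat D=\operatorname{diag}\{(I-\widehat B)\widehat\Omega_{e_\star}(I-\widehat B)^\top\}.$$
Both have error $O_p(N^{-1/2})$. Insert them in (1) to obtain $\widehat\Psi$. Nondegenerate Gaussian laws are locally Lipschitz in their parameters in total variation, which finishes the proof. ∎

Changing one argument of $\Psi$ at a time gives
$$\|\widehat F-F\|_\infty\le\|\widehat\Psi-\Psi\|_\infty+\sum_{j\in\mathcal R}\sup_x\big|Q_j(\widehat h_j(x))-Q_j(h_j(x))\big|. \tag{9}$$
The first term and the ordinal terms are $O_p(N^{-1/2})$, while $\varepsilon_j\ge\rho_j(0)\ge cN^{-1/2}$. It remains to bound the term of each $j\in\mathcal J$.

### D.2 A relative error bound in the tails

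Fix $j\in\mathcal J$ and put $z=h(x)$. Infinite $z$ gives no error. By reflection it suffices to treat $0\le z<\infty$, since $T$ dominates both tails.

Let $\widehat\Lambda_e(z)$ count the latent observations above $z$ in environment $e$, and let $\Lambda_e(z)=n_e\bar\Phi(z/\alpha_e)$. The number of measured values above $x$ is $\widehat\Lambda_e(z)$ or, at a jump of $g$, possibly its left limit. The uniform bounds below also hold for left limits almost surely, so we do not distinguish them.

Work on the event that, for all $e$ and $z$,
$$\widehat\Lambda_e(z)\le K\Lambda_e(z),\qquad|\widehat\alpha_e/\alpha_e-1|\le Kn_e^{-1/2}.$$
By Daniels' theorem and Lemma D.1, a large fixed $K$ makes its probability arbitrarily close to one. Constants may now depend on $K$.

**Lemma D.2.** *On this event, for large samples and with $\Delta(z)=\max_e|\widehat\Lambda_e(z)-\Lambda_e(z)|$,*
$$|Q(\widehat h(x))-Q(z)|\le C\,T(z)\min\Big\{1,\frac{\Delta(z)+\sqrt{\Lambda(z)}}{\Lambda(z)}\Big\}.$$

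*Proof.* Let $e$ be the selected environment. Put
$$u=\bar\Phi(z/\alpha_e)\le\tfrac12,\qquad\widehat u=\widehat\Lambda_e(z)/n_e,\qquad\widetilde z=\alpha_e\bar\Phi^{-1}(\widehat u),$$
so that $\widehat h(x)=(\widehat\alpha_e/\alpha_e)\widetilde z$. Consider the increasing function $H(w)=\bar Q(\alpha_e\bar\Phi^{-1}(w))$. The quantity $wH'(w)/H(w)$ is a ratio of two Gaussian hazards, and is bounded on $(0,3/4]$. Thus, when $0<\widehat u\le3/4$,
$$\Big|\log\frac{\bar Q(\widetilde z)}{\bar Q(z)}\Big|\le C\Big|\log\frac{\widehat u}u\Big|,\qquad \Big|\log\frac{\bar Q(\widehat h(x))}{\bar Q(\widetilde z)}\Big|\le\frac{C(1+\widetilde z^2)}{\sqrt{n_e}}\le C. \tag{10}$$
The last step uses $\widehat u\ge1/n_e$, which gives $\widetilde z^2\le C\log n_e$.

We first show that $\bar Q(\widehat h(x))\le C\bar Q(z)$ in all cases. If $\widehat u=0$, the left side vanishes. If $\widehat u>3/4$, then $u>3/(4K)$ and $\bar Q(z)\ge c$. Otherwise use $\widehat u\le Ku$, monotonicity of $H$, and (10). This proves the lemma when $\Delta>\Lambda/(4(m+1))$.

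Now suppose $\Delta\le\Lambda/(4(m+1))$. Each environment's selection score is within $\Delta$ of its expected exceedance count. Hence the selected environment satisfies
$$\Lambda_e\ge\frac{\Lambda}{m+1}-2\Delta\ge\frac{\Lambda}{2(m+1)}\ge2\Delta .$$
It follows that $\widehat u/u\in[\frac12,\frac32]$, so (10) applies. Its first bound is at most $C\Delta/\Lambda$. Since $1+\widetilde z^2\le Cu^{-1/2}$, its second bound is at most $C\Lambda_e^{-1/2}\le C\Lambda^{-1/2}$. Both logarithms are bounded, so exponentiating gives the claim. ∎

### D.3 Uniformity and completion of Theorems 3 and 4

Let $y_k=\sqrt k$ for $k\ge0$, and abbreviate $\Lambda_{(k)}=\Lambda(y_k)$ and $\rho_k=\rho(y_k)$. On each block $[y_k,y_{k+1}]$, both $T$ and $\Lambda$ vary by bounded factors. Define
$$\Xi_k=\min\Big\{\sup_{z\ge y_k}\Delta(z),\ \Lambda_{(k)}\Big\}\Big/\sqrt{\Lambda_{(k)}} .$$
By Lemma D.2, the error on block $k$ is at most $C\rho_k(1+\Xi_k)$. We claim that
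$$P(\Xi_k>w)\le4(m+1)e^{-w^2/10}. \tag{11}$$

Only $w<\sqrt{\Lambda_{(k)}}$ matters. Fix $e$ and let $M=\widehat\Lambda_e(y_k)$. Bernstein's inequality gives $|M-\Lambda_e(y_k)|\le w\sqrt{\Lambda_{(k)}}/2$, except with probability $2e^{-w^2/10}$. In that case $M\le3\Lambda_{(k)}/2$. Given $M$, the exceedances are independent draws from the conditional tail law. The DKW inequality therefore gives
$$\sup_{z\ge y_k}\big|\widehat\Lambda_e(z)-M\Lambda_e(z)/\Lambda_e(y_k)\big|\le w\sqrt{\Lambda_{(k)}}/2,$$
except with probability $2e^{-w^2/3}$. The triangle inequality and a union bound over $e$ prove (11).

For any deterministic list of blocks $k_1,k_2,\dots$, another union bound now shows that the largest error on these blocks is
$$O_p\Big(\sup_l\rho_{k_l}\sqrt{\log(l+1)}\Big). \tag{12}$$

**The general bound.** Only $O(\log N)$ blocks have $\Lambda_{(k)}>1$, and all other blocks have $\Xi_k\le1$. Thus the error is always $O_p(\varepsilon_j\sqrt{\log\log N})$.

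**The noncritical bound.** Up to constants, $\rho_k$ is the minimum of the $m+2$ sequences $T(y_k)$ and $T(y_k)/\sqrt{\Lambda_e(y_k)}$. Their ratios of consecutive terms do not depend on the sample sizes. These ratios converge, respectively, to
$$\exp\Big(-\frac1{2\sigma^2}\Big)\qquad\text{and}\qquad\exp\Big(\frac1{4\alpha_e^2}-\frac1{2\sigma^2}\Big).$$
If $\sigma^2\ne2\alpha_e^2$ for all $e$, none of the limits equals one. Beyond a fixed index, each sequence then increases or decreases geometrically. Its terms of size at most $C\varepsilon_j$ therefore sum to $O(\varepsilon_j)$.

Hence $\sum_k\rho_k\le C\varepsilon_j$, and the $l$th largest $\rho_k$ is at most $C\varepsilon_j/l$. Listing the blocks in this order in (12) gives $O_p(\varepsilon_j)$. With (9), this proves Theorem 3(2).

**Balanced designs.** Here $\Lambda(z)\asymp n\bar\Phi(z/\sqrt v)$, so the preceding argument needs only $\gamma_j\ne1/2$. If $\gamma_j=1/2$ and $\mu\ne0$, the general bound matches C.3. If $\gamma_j=1/2$ and $\mu=0$, then (8) gives $\rho_k\le Cn^{-1/2}(k+1)^{-1/4}$, and (12) in the natural order gives $O_p(n^{-1/2})$. This proves Theorem 4. ∎

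## E ENTIRE MEASUREMENTS

Fix $j\in\mathcal J$ and an auxiliary bandwidth $\theta>0$. Let $\varphi_\theta$ be the $\mathcal N(0,\theta^2)$ density, and put
$$t=\frac\theta{\sqrt{\theta^2+2v}},\qquad\omega=\operatorname{artanh}t,\qquad\omega_*=\operatorname{artanh}\big((1-2\gamma_j)_+t\big).$$
Then $2\beta(\gamma_j,t)=1-\omega_*/\omega$. Moreover, $\beta(\gamma_j,t)$ tends to $\min(\gamma_j,1/2)$ as $\theta\to0$, and to $1/2$ as $\theta\to\infty$.

### E.1 An extrapolation inequality

Define an operator on $L^2(\mathbb R)$ by $\mathcal KG(x)=e^{-x^2/(4v)}(G*\varphi_\theta)(x)$. Gaussian integration shows that the kernels of $\mathcal{KK}^*$ and $\mathcal K^*\mathcal K$ are constant multiples of
$$\exp\Big\{-\frac{(x+y)^2}{8v}-\Big(\frac1{8v}+\frac1{4\theta^2}\Big)(x-y)^2\Big\},\qquad \exp\Big\{-\frac{(x+y)^2}{4(\theta^2+2v)}-\frac{(x-y)^2}{4\theta^2}\Big\}.$$
These are the kernel (6) with its arguments multiplied by $\lambda=(2vt)^{-1/2}$ and $\lambda'=\sqrt t/\theta$, respectively. Their eigenvalues are simple. With suitable signs, the orthonormal bases
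$$u_k(x)=\sqrt\lambda\,\psi_k(\lambda x),\qquad G_k(x)=\pm\sqrt{\lambda'}\,\psi_k(\lambda'x)$$
therefore satisfy, for some $c_0>0$,
$$\mathcal KG_k=c_0e^{-\omega k}u_k. \tag{13}$$

**Lemma E.1.** *If $0<\zeta<2\beta(\gamma_j,t)$, then every $G\in L^2(\mathbb R)$ satisfies*
$$\sup_xq(x)\,|(G*\varphi_\theta)(x)|\le C\|G\|_2^{1-\zeta}\|\mathcal KG\|_2^{\zeta}.$$

*Proof.* Write $G=\sum_ka_kG_k$. By (13) and Cauchy–Schwarz,
$$|\mathcal KG(x)|^2\le c_0^2\Big(\sum_ka_k^2e^{-2\zeta\omega k}\Big)\Big(\sum_ke^{-2(1-\zeta)\omega k}u_k(x)^2\Big).$$
Hölder's inequality bounds the first sum by $C\|G\|_2^{2(1-\zeta)}\|\mathcal KG\|_2^{2\zeta}$. Formula (6) evaluates the second. We obtain
$$|(G*\varphi_\theta)(x)|\le C\|G\|_2^{1-\zeta}\|\mathcal KG\|_2^\zeta\exp\Big\{\frac{x^2}{4v}\Big(1-\frac{\tanh((1-\zeta)\omega)}t\Big)\Big\}.$$
Since $(1-\zeta)\omega>\omega_*$, the coefficient of $x^2$ is strictly below $2\gamma_j/(4v)=1/(2\sigma^2)$. Multiplying the exponential by $q$ therefore gives a bounded function. ∎

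### E.2 Upper bound in Theorem 5

For $\nu>2$, use Theorem 4. Suppose $\nu\le2$.

**A minimum-distance estimate.** Select the environment with the largest $\widehat\alpha_e$, and call that value $\widehat\alpha$. With probability tending to one, this environment has latent variance $v$. Let $\widehat P$ be its empirical law of $X_j$, and let $\xi$ be standard normal.

Choose $\widehat g\in\mathcal A(\nu,\tau)$ to minimize $W_2(\operatorname{law}\widehat g(\widehat\alpha\xi),\widehat P)$ to within $1/n$. Searching a countable dense subset makes the choice measurable. Use $\widehat h=\widehat g^{-1}$ in (3), and put $f=\widehat g-g$.

Let $W$ be the $W_2$ distance between the selected latent empirical law and $\mathcal N(0,v)$. The maps are increasing and $3/2$-Lipschitz. The quantile formula for $W_2$ and the triangle inequality give
$$\|f\|_{L^2(\mathcal N(0,v))}\le3|\widehat\alpha-\sqrt v|+3W+1/n.$$
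With probability tending to one, uniformly in $g$, this is at most $n^{-1/2}\log n$. Work on that event. Since $f$ is $1$-Lipschitz on $\mathbb R$, we also have $|f(0)|\le C$.

**Writing the error as a convolution.** Take any $\theta<\tau$ if $\nu=2$, and any $\theta>0$ if $\nu<2$. Define $G(x)=Ef(x+i\theta\xi)$. The bound $|f'(x+iy)|\le\exp(\frac12|y/\tau|^\nu)$ shows that this expectation exists and that $|G(x)|\le C(1+|x|)$. Conjugation symmetry makes $G$ real.

For an independent standard normal $\xi'$, the variable $\xi'+i\xi$ is rotation invariant. The mean value property of entire functions gives
$$(G*\varphi_\theta)(x)=Ef\big(x+\theta(\xi'+i\xi)\big)=f(x).$$

**Truncation.** Let $\ell=\log n$, $\widetilde G=G\mathbf 1_{[-2\ell,2\ell]}$ and $\widetilde f=\widetilde G*\varphi_\theta$. Then $\|\widetilde G\|_2\le C\ell^{3/2}$. The difference $f-\widetilde f$ is $O(1/n)$ on $[-\ell,\ell]$ and at most $C(1+|x|)$ in absolute value everywhere. After multiplication by any fixed Gaussian density, it is therefore $O(1/n)$ in both the supremum and $L^2$ norms.

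Thus $\|\mathcal K\widetilde G\|_2\le Cn^{-1/2}\ell$. Lemma E.1 now gives
$$\sup_xq(x)|f(x)|\le C\ell^{3/2}n^{-\zeta/2}\qquad\text{for each }0<\zeta<2\beta(\gamma_j,t). \tag{14}$$

**Passing to CDFs.** Suppose $g(z)=\widehat g(\widehat z)$. For $y$ between $z$ and $\widehat z$,
$$f(y)=\{\widehat g(y)-\widehat g(\widehat z)\}+\{g(z)-g(y)\}.$$
The two terms have the same sign, and both maps have slope at least $1/2$. Hence $|f(y)|\ge|z-\widehat z|/2$. The mean value theorem gives $|Q(\widehat z)-Q(z)|\le2\sup_yq(y)|f(y)|$.

Insert (14) into (9). The estimator does not depend on $\theta$ or $\zeta$. Taking $\zeta$ close to $2\beta(\gamma_j,t)$, with $\theta$ close to $\tau$ when $\nu=2$ and $\theta$ large when $\nu<2$, proves the upper bound. ∎

### E.3 Lower bound in Theorem 5

The shifted map $\mathrm{id}+cn^{-1/2}$ belongs to every class $\mathcal A(\nu,\tau)$. By Lemma C.1, $n^{-1/2}$ is always a lower bound. It remains to treat $\nu\ge2$ and $\gamma_j<1/2$. Take $\theta=\tau$ if $\nu=2$, and any $\theta>0$ if $\nu>2$.

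Let $k$ be the least even integer with $e^{-2\omega k}\le1/n$. For a small constant $c_1$, set
$$f(x)=\frac{c_1}{\sqrt{k+1}}(G_k*\varphi_\theta)(x)=\frac{c_0c_1e^{-\omega k}}{\sqrt{k+1}}\,e^{x^2/(4v)}u_k(x). \tag{15}$$

**Admissibility.** We have $\|G_k\|_\infty\le C$ and $\|G_k'\|_\infty\le C\sqrt{k+1}$. Also $|\varphi_\theta(x+iy)|=\varphi_\theta(x)e^{y^2/(2\theta^2)}$. Thus $f$ is entire, and
$$|f'(x+iy)|\le Cc_1e^{y^2/(2\theta^2)}.$$
For small $c_1$, independent of $n$, it follows that $\mathrm{id}+f\in\mathcal A(\nu,\tau)$ and that $|f|\le1$ on $\mathbb R$.

**Indistinguishability.** Every observed density of $Z_j$ is at most $Ce^{-x^2/(2v)}$. The Hermite recurrences give $\|u_k'\|_2+\|xu_k\|_2\le C\sqrt{k+1}$. By (15),
$$E_e\{f(Z_j)^2+f'(Z_j)^2\}\le Cc_1^2e^{-2\omega k}\le Cc_1^2/n .$$
By Lemma C.1, the full data divergence is at most $1/2$ for small $c_1$.

**Separation.** Fix $0<\omega'<\omega_*$ and put $t'=\tanh\omega'$. Gaussian integration gives
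$$\int e^{2yw-w^2}e^{-(1-t')y^2/2}\,dy=C\exp(w^2e^{2\omega'}).$$
Comparing coefficients of $w^k$, with $k$ even, yields
$$\int\psi_k(y)e^{t'y^2/2}\,dy=C\,e^{\omega'k}\Big\{2^{-k}\binom k{k/2}\Big\}^{1/2}\ge\frac{c\,e^{\omega'k}}{\sqrt{k+1}}. \tag{16}$$

Let $q_-(x)=\inf_{|y-x|\le1}q(y)$. Then $q_-(x)\ge c\exp\{-x^2/(2\sigma^2)-C|x|\}$. Since $t'<(1-2\gamma_j)t$ and $\lambda^2=1/(2vt)$, the function
$$\frac{e^{t'\lambda^2x^2/2}}{q_-(x)\,e^{x^2/(4v)}}$$
is integrable. Substituting $y=\lambda x$ in (16) therefore gives
$$\sup_xq_-(x)e^{x^2/(4v)}|u_k(x)|\ge\frac{c\,e^{\omega'k}}{\sqrt{k+1}} .$$
By Lemma C.1, (15) and $|f|\le1$, the two targets are at distance at least
$$\sup_xq_-(x)|f(x)|\ge\frac{c\,e^{-(\omega-\omega')k}}{k+1}\ge\frac{c\,n^{-(1-\omega'/\omega)/2}}{\log n}.$$

Taking $\omega'$ close to $\omega_*$ and applying the two-point bound shows that $n^{-\beta(\gamma_j,t)-\eta}$ is a lower bound for every $\eta>0$. This is the claim for $\nu=2$. For $\nu>2$, take $\theta$ small, so that $\beta(\gamma_j,t)$ is arbitrarily close to $\gamma_j$. Choosing $j$ with $\beta_j=\beta_*$ completes the proof. ∎
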